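\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{prob}{Problem}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\diag}{diag}

\title{\bf Distributed $\mathcal H_2$ Control by Dynamic Output Feedback:\\ Sharp Suboptimality Bounds and Minimal Protocol Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns distributed $\mathcal H_2$ control of homogeneous linear multi-agent systems by dynamic output feedback, for which Jiao, Trentelman and Camlibel gave sufficient design conditions.
We first keep their observer based protocol, their assumptions on the agents and their connected undirected graphs. We improve their cost bound and meet every tolerance above $\beta(L)$ times the centralized optimum, where $\beta(L)$ is an explicit function of the Laplacian spectrum. On every such graph this factor is sharp if process and measurement noise may be correlated, and sharp up to a factor $4$ otherwise.
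We then admit any strictly proper linear protocol that is identical for all agents and is coupled through the Laplacian of a directed graph with a spanning tree. A tolerance is then achievable if and only if it exceeds the centralized optimum. Suppose that the single agent problem is regular, with a nonzero optimal controller of McMillan degree $\delta$ and normal rank $\rho$. Then protocols of order $\delta+\rho$ meet all achievable tolerances, and no smaller order does so if the Laplacian has more than $\delta$ distinct nonzero eigenvalues. For such agents we also decide when an optimal protocol exists. When none exists, we find the exact exponent with which the excess cost can decay as the closed loop poles grow.
\end{abstract}

\section{Introduction}\label{sec_intro}
Identical linear systems that must synchronize using only relative information are a standard model for vehicle formations and other networked systems. If disturbances act on the agents, one wants a protocol with a small $\mathcal H_2$ norm from the disturbances to the disagreements between the agents. The same gains have to serve all eigenvalues of the Laplacian matrix $L$, and the resulting design problem is non-convex.

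Jiao, Trentelman and Camlibel \cite{JTC} studied this problem on undirected graphs, for the observer based protocol of \cite{TTM}. Their main result, \cite[Theorem 7]{JTC}, gives two Riccati inequalities and a trace inequality that suffice for the cost to be below a tolerance $\gamma$. It does not say how far the certified tolerances are from the best possible ones. The approach was carried over to heterogeneous agents in \cite{JTChet}, to combined $\mathcal H_2$ and $\mathcal H_\infty$ design in \cite{LJC}, and to containment control in \cite{Gao}, again with sufficient design conditions. Liu et al.\ \cite{Liu} characterized when a graph independent protocol can make the $\mathcal H_2$ norm arbitrarily small, for agents without measurement noise or input penalty. Their output feedback protocol has twice the order of the agents.

Related questions arise for structured controllers in general. In \cite{MMR} and \cite{Sabau}, particular $\mathcal H_2$ coordination problems were reduced to a problem for one agent. In distributed filtering, a large consensus gain is known to recover the centralized performance \cite{Batt,Perez}. Jensen and Bamieh \cite{JB} point to a trade-off between the state dimension of a controller and its distributed realizability, and describe the corresponding realization problem as open. We are not aware of earlier results on the protocol order that is needed to approach the optimal $\mathcal H_2$ cost.

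Let $\gamma^*$ denote the optimal cost of centralized control. For stabilizable and detectable agents we obtain the following improvements of \cite[Theorem 7]{JTC}.
\begin{enumerate}[1)]
\item In the setting of \cite{JTC}, we give a design whose bound is never larger than the one given there, and is at least $N/8$ times smaller on a star with $N$ nodes. It meets every $\gamma>\beta(L)\gamma^*$, with $\beta(L)$ defined in \eqref{beta}. The design allows correlated noise. In that generality no choice of gains can guarantee a factor below $\beta(L)$, and for uncorrelated noise none can guarantee a factor below $\beta(L)/4$ (Theorem \ref{thm_obs}). On cycles, $\beta(L)$ grows like $N^2$.
\item In the larger class \eqref{protocol} of identical linear protocols, and on any directed graph with a spanning tree, $\gamma$ is achievable if and only if $\gamma>\gamma^*$. For regular agents with optimal controller $K^*\ne0$, the order needed to approach $\gamma^*$ is at most the McMillan degree of $K^*$ plus its normal rank. It equals this number if $L$ has sufficiently many distinct eigenvalues (Theorem \ref{thm_main}). This is our main result.
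\item For the same agents and protocols, $\gamma^*$ is attained if and only if the degree of the minimal polynomial of the reduced Laplacian is at most the relative degree $\nu_1$ of $K^*$. Otherwise the best excess cost is of order $\tau^{1-2\nu_1}$, where $\tau$ measures the size of the closed loop poles (Theorem \ref{thm_rate}).
\end{enumerate}
We do not compute the optimal observer based gains for a given agent. For that class we determine the worst case over agents.

Several of our tools are borrowed. The first result combines the separation argument of \cite{HWS,JTC} with the gain margin of linear quadratic regulators \cite{SA}. Compensating the Laplacian by a high gain exchange of protocol states is the mechanism of \cite{Liu}. Our contribution is to do this with the least number of states, and to prove that it is the least. For this we use controlled invariant subspaces \cite{TSH} and the compactification of sets of systems by their minors, known from pole placement \cite{Ros}. The use of the minimal polynomial is familiar from finite time consensus \cite{SH}.

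Section \ref{sec_prelim} fixes notation and Section \ref{sec_prob} states the problem. Section \ref{sec_single} contains what we need about a single system, and Section \ref{sec_mas} contains the results on networks. An example follows in Section \ref{sec_example}, and conclusions in Section \ref{sec_concl}.

\section{Preliminaries}\label{sec_prelim}
\subsection{Notation}
We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, $\otimes$ for the Kronecker product and $\mathbf 1$ for the vector of ones. A rational matrix is stable if it has no finite poles with $\operatorname{Re}s\ge0$. Its $\mathcal H_2$ and $\mathcal H_\infty$ norms are $\|\cdot\|_2$ and $\|\cdot\|_\infty$.

Let $K$ be a strictly proper rational matrix. Its $j$th Markov parameter is the coefficient of $s^{-j}$ in its expansion at infinity, and its normal rank is its rank over $\mathbb R(s)$. Its McMillan degree is the order of a minimal realization. This number equals the degree of the least common denominator of all minors of $K$ \cite{Kailath}. A scalar rational function with leading term $cs^{-j}$, $c\neq0$, has relative degree $j$.

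\subsection{Graph Theory}
We consider a weighted directed graph on $N\ge2$ nodes that contains a spanning tree. The weight $a_{ij}\geq0$ is positive if node $i$ receives information from node $j$. The Laplacian is $L$, and for signals $v_1,\dots,v_N$ we abbreviate
\[
[Lv]_i:=\sum_{j=1}^Na_{ij}(v_i-v_j).
\]
Disagreement is measured by a real matrix $H$ with $\ker H=\operatorname{span}\mathbf 1$. For an undirected graph we always take $H=W^{1/2}R^\top$ as in \cite{JTC}, with $R$ the incidence matrix and $W$ the diagonal matrix of edge weights. Then $H^\top H=L$.

Let the columns of $V$ be an orthonormal basis of $\mathbf 1^\perp$ consisting of eigenvectors of $H^\top H$. Put $\bar L=V^\top LV$ and $\bar H=HV$. Then
\[
V^\top L=\bar LV^\top,\qquad H=\bar HV^\top,\qquad \bar H^\top\bar H=\diag(h_2,\dots,h_N)>0 .
\]
The eigenvalues of the reduced Laplacian $\bar L$ are the nonzero eigenvalues of $L$, and they have positive real parts \cite{RB}. We define
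\[
\ell:=\text{degree of the minimal polynomial of }\bar L,\quad
\sigma:=\|(sI+\bar L)^{-1}\|_\infty^{-1},\quad
\eta:=\|\bar H(sI+\bar L)^{-1}\|_2^2 .
\]
The number of distinct nonzero eigenvalues of $L$ is at most $\ell$. For an undirected graph it equals $\ell$ and is at least the diameter. In that case $\bar L=\diag(\lambda_2,\dots,\lambda_N)$ with $0<\lambda_2\le\dots\le\lambda_N$, and $h_i=\lambda_i$, $\sigma=\lambda_2$, $\eta=(N-1)/2$.

\section{Problem Formulation}\label{sec_prob}
The agents $i=1,\dots,N$ are copies of the system
\begin{equation}\label{agent}
\dot x=Ax+Bu+Ed,\qquad y=C_1x+D_1d,\qquad z=C_2x+D_2u,
\end{equation}
with state $x\in\mathbb R^n$, input $u\in\mathbb R^m$, measurement $y\in\mathbb R^r$, disturbance $d$ and controlled output $z$. It is a standing assumption that $(A,B)$ is stabilizable and $(C_1,A)$ is detectable. A \emph{protocol of order $k$} is a collection of local controllers
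\begin{equation}\label{protocol}
\dot w_i=A_0w_i+A_1[Lw]_i+G[Ly]_i,\qquad u_i=Fw_i,\qquad w_i\in\mathbb R^k .
\end{equation}
The four real matrices may depend on the agent model and on the graph, but not on $i$. The \emph{observer based protocol} of \cite{JTC} is the special case
\begin{equation}\label{obsprotocol}
\dot w_i=Aw_i+B[Lu]_i+G\big([Ly]_i-C_1w_i\big),\qquad u_i=Fw_i .
\end{equation}

\begin{defn}
A protocol is synchronizing if, without disturbances and for all initial states, $x_i-x_j$ and $w_i-w_j$ tend to zero for all $i,j$.
\end{defn}

Let $\mathbf d$ and $\mathbf z$ be the stacked disturbances and outputs. The cost $J$ of a synchronizing protocol is the squared $\mathcal H_2$ norm from $\mathbf d$ to $(H\otimes I)\mathbf z$. For undirected graphs this is the cost of \cite{JTC}.

\begin{prob}
Given $\gamma>0$, find a synchronizing protocol with $J<\gamma$. Determine which $\gamma$ can be guaranteed with \eqref{obsprotocol}, which can be achieved with \eqref{protocol}, and which order is needed to achieve all of the latter.
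\end{prob}

The answers will be expressed through the $\mathcal H_2$ problem for one agent, which we consider first.

\section{$\mathcal H_2$ Control by Dynamic Output Feedback for a Single System}\label{sec_single}
By a controller for \eqref{agent} we mean a finite-dimensional, strictly proper, linear time-invariant system from $y$ to $u$. It is stabilizing if the closed loop is internally stable. Its cost is then $\|T\|_2^2$, with $T$ the closed loop transfer matrix from $d$ to $z$. Let $\gamma_0$ be the infimum of these costs. An observer based controller has the form
\begin{equation}\label{obs}
\dot w=Aw+Bu+G(y-C_1w),\qquad u=Fw,
\end{equation}
and is stabilizing exactly when $A+BF$ and $A-GC_1$ are Hurwitz.

We call \eqref{agent} \emph{regular} if $D_2^\top D_2>0$, $D_1D_1^\top>0$, and
\[
\begin{pmatrix}A-sI&B\\C_2&D_2\end{pmatrix},\qquad \begin{pmatrix}A-sI&E\\C_1&D_1\end{pmatrix}
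\]
have full column rank and full row rank, respectively, on the imaginary axis. For observer based protocols we will use the conditions
\begin{equation}\label{normal}
D_2^\top C_2=0,\qquad D_2^\top D_2=I,\qquad D_1D_1^\top=I .
\end{equation}
These are the assumptions of \cite[Theorem 7]{JTC} without the condition $D_1E^\top=0$ of uncorrelated noise. We write $G_Q:=QC_1^\top+ED_1^\top$. The following facts are classical, see \cite[Chapters 12 and 14]{ZDG}.

\begin{prop}\label{prop_known}
\begin{enumerate}[(i)]
\item There are proper stable $T_1,T_2,T_3$ such that the closed loop transfer matrices of the stabilizing controllers are exactly the matrices $T_1+T_2YT_3$ with $Y$ rational, stable and strictly proper. For several copies of \eqref{agent} under one joint controller, the same holds with $I\otimes T_1$, $I\otimes T_2$, $I\otimes T_3$.
\item If \eqref{agent} is regular, then $\gamma_0$ is attained by a controller \eqref{obs}, and the optimal transfer matrix $K^*$ is unique. If also \eqref{normal} holds, then $F=-B^\top P$, $G=G_Q$ and $\gamma_0=\tr(G_Q^\top PG_Q)+\tr(C_2QC_2^\top)$, where $P,Q$ are the stabilizing solutions of
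\[
A^\top P+PA-PBB^\top P+C_2^\top C_2=0,\qquad AQ+QA^\top-G_QG_Q^\top+EE^\top=0 .
\]
\end{enumerate}
\end{prop}

For a parameter $\theta>0$ we will use the Riccati inequalities
\begin{equation}\label{ric}
A^\top P+PA-\theta PBB^\top P+C_2^\top C_2<0,\qquad AQ+QA^\top-G_QG_Q^\top+EE^\top<0 .
\end{equation}

\begin{lem}\label{lem_reg}
For every $\gamma>\gamma_0$, some stabilizing controller \eqref{obs} has cost below $\gamma$. If \eqref{normal} holds, there are $P,Q>0$ that satisfy \eqref{ric} with $\theta=1$ and $\tr(G_Q^\top PG_Q)+\tr(C_2QC_2^\top)<\gamma$.
\end{lem}
\begin{proof}
Append $\epsilon x$ and $\epsilon u$ to $z$, and add new disturbances $\epsilon d'$ to $\dot x$ and $\epsilon d''$ to $y$. The new system is regular. The new cost of each stabilizing controller is at least its old cost, and tends to it as $\epsilon\to0$. So the new optimal cost is below $\gamma$ for small $\epsilon$, and the new optimal controller proves the first claim.

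Under \eqref{normal}, the terms $\epsilon x$ and $\epsilon d'$ already give regularity. They add $\epsilon^2I$ to $C_2^\top C_2$ and to $EE^\top$. The Riccati solutions of Proposition \ref{prop_known}(ii) for the new system are then positive definite and prove the second claim.
\end{proof}

In a network, the gain $F$ is multiplied by the Laplacian eigenvalues. The next lemma bounds the effect of such a factor. For $t>\theta/2$ let
\[
\varphi_\theta(t):=\max\Big\{1,\frac{t^2}{2t-\theta}\Big\}.
\]

\begin{lem}\label{lem_gain}
Assume \eqref{normal}, let $P,Q>0$ satisfy \eqref{ric}, and let $t>\theta/2$. Then \eqref{obs} with $F=-tB^\top P$ and $G=G_Q$ is stabilizing, and its cost is at most $\varphi_\theta(t)\tr(G^\top PG)+\tr(C_2QC_2^\top)$.
\end{lem}
\begin{proof}
Put $\varphi=\varphi_\theta(t)$, $A_F=A+BF$, $C_F=C_2+D_2F$, $A_G=A-GC_1$ and $E_G=E-GD_1$. By \eqref{normal} and \eqref{ric},
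\begin{align}
\varphi(A_F^\top P+PA_F)+C_F^\top C_F&<(1-\varphi)C_2^\top C_2+\big(t^2-\varphi(2t-\theta)\big)PBB^\top P\le0,\label{lyapP}\\
A_GQ+QA_G^\top+E_GE_G^\top&=AQ+QA^\top-GG^\top+EE^\top<0 .\label{lyapQ}
\end{align}
Hence $A_F$ and $A_G$ are Hurwitz. In the coordinates $(w,x-w)$ the closed loop has the matrices
\[
A_a=\begin{pmatrix}A_F&GC_1\\0&A_G\end{pmatrix},\qquad E_a=\begin{pmatrix}GD_1\\E_G\end{pmatrix},\qquad C_a=\begin{pmatrix}C_F&C_2\end{pmatrix}.
\]
Let $A_FX+XA_F^\top+GG^\top=0$ and $\Sigma=\diag(X,Q)$. The off-diagonal block of $A_a\Sigma+\Sigma A_a^\top+E_aE_a^\top$ is $G(C_1Q+D_1E^\top-G^\top)=0$. Its diagonal blocks are $0$ and \eqref{lyapQ}. So $\Sigma$ bounds the controllability Gramian from above, and the cost is at most $\tr(C_FXC_F^\top)+\tr(C_2QC_2^\top)$. Finally, $\tr(C_FXC_F^\top)\le\varphi\tr(G^\top PG)$ by \eqref{lyapP}.
\end{proof}

For protocols of low order we need a realization in which everything that passes from $y$ to $u$ goes through one signal $v$ of small dimension.

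\begin{defn}
A controller is in split form if it is given by
\begin{gather}
\dot\xi_1=A_{11}\xi_1+S_1v,\qquad \dot\xi_2=A_{21}\xi_1+A_{22}\xi_2+S_2v+G_2y,\qquad u=F_1\xi_1+F_0v,\label{split}\\
v=M\xi_2+Dy,\label{cut}
\end{gather}
where $A_{22}$ is Hurwitz, $(A_{11},S_1)$ is stabilizable, and $F_0=0$ or $D=0$. Either part of the state may be absent. The dimension of $v$ is called the width.
\end{defn}

A stabilizing controller \eqref{obs} is in split form of width $m$, with $\xi_1$ absent, $\xi_2=w$ and $v=u$. The width can always be brought down to the normal rank.

\begin{lem}\label{lem_split}
Every strictly proper $K\ne0$ of normal rank $\rho$ has a minimal realization in split form of width $\rho$.
\end{lem}
\begin{proof}
Let $K=F_c(sI-A_c)^{-1}G_c$ be minimal. Let $\mathcal V$ be the largest subspace of $\ker F_c$ with $A_c\mathcal V\subset\mathcal V+\im G_c$. Choose $Z$, with $\rho'$ columns, such that the columns of $G_cZ$ form a basis of $\mathcal V+\im G_c$ modulo $\mathcal V$.

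We claim that $KZ$ has full column rank over $\mathbb R(s)$. Otherwise $KZ\psi=0$ for a rational vector $\psi=\sum_{j\ge0}\psi_js^{-j}$ with $\psi_0\ne0$. Writing $(sI-A_c)^{-1}G_cZ\psi=\sum_{j\ge1}\chi_js^{-j}$ gives
\[
\chi_1=G_cZ\psi_0,\qquad \chi_{j+1}=A_c\chi_j+G_cZ\psi_j,\qquad F_c\chi_j=0 .
\]
By maximality, $\mathcal V$ contains the span of the $\chi_j$. Thus $G_cZ\psi_0\in\mathcal V$, contrary to the choice of $Z$. It follows that $\rho'\le\rho$.

In coordinates with $\mathcal V=\{\xi_1=0\}$ we have
\[
A_c=\begin{pmatrix}A_{11}&A_{12}\\A_{21}&\hat A_{22}\end{pmatrix},\qquad G_c=\begin{pmatrix}G_1\\\hat G_2\end{pmatrix},\qquad F_c=\begin{pmatrix}F_1&0\end{pmatrix},
\]
where $G_1$ has rank $\rho'$ and $\im A_{12}\subset\im G_1$. So $A_{12}=S_1M$ and $G_1=S_1D$, where $S_1$ has $\rho'$ columns.

A left eigenvector $\phi$ of $A_{11}$ with $\phi S_1=0$ would give a left eigenvector $(\phi,0)$ of $A_c$ that annihilates $G_c$. An eigenvector of $\hat A_{22}$ in $\ker M$ would give an eigenvector of $A_c$ in $\ker F_c$. By minimality, $(A_{11},S_1)$ is therefore controllable and $(M,\hat A_{22})$ is observable. Choose $S_2$ such that $A_{22}:=\hat A_{22}-S_2M$ is Hurwitz, and put $G_2:=\hat G_2-S_2D$ and $F_0:=0$. This is a split form of width $\rho'$. Since $u=F_1(sI-A_{11})^{-1}S_1v$, we also have $\rho\le\rho'$.
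\end{proof}

\section{Distributed $\mathcal H_2$ Control by Dynamic Output Feedback for Multi-Agent Systems}\label{sec_mas}
Multiply all stacked signals by $V^\top\otimes I$ and mark the results by a bar. This yields the \emph{disagreement system}, which consists of $N-1$ copies of \eqref{agent} and the joint controller
\begin{equation}\label{joint}
\dot{\bar w}=(I\otimes A_0+\bar L\otimes A_1)\bar w+(\bar L\otimes G)\bar y,\qquad \bar u=(I\otimes F)\bar w .
\end{equation}
Let $\mathbf K$ be the transfer matrix of \eqref{joint}, and $\mathbf T$ the closed loop transfer matrix from $\bar d$ to $\bar z$. Since $\ker V^\top=\operatorname{span}\mathbf 1$, the protocol is synchronizing if and only if the disagreement system is internally stable. Since $V^\top V=I$, we then have $J=\|(\bar H\otimes I)\mathbf T\|_2^2$. Define
\[
\gamma^*:=\|H\|_F^2\,\gamma_0 .
\]
For undirected graphs, $\gamma^*=\tr(L)\gamma_0$.

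\begin{lem}\label{lem_lower}
Every synchronizing protocol has $J\ge\gamma^*$. If \eqref{agent} is regular with optimal closed loop $T^*$, then
\begin{equation}\label{pyth}
J=\gamma^*+\|(\bar H\otimes I)(\mathbf T-I\otimes T^*)\|_2^2 .
\end{equation}
\end{lem}
\begin{proof}
In terms of the blocks of $\mathbf T$ we have $J=\sum_{i,j}h_i\|T_{ij}\|_2^2$. By Proposition \ref{prop_known}(i), each $T_{ii}$ belongs to the affine space of closed loops of a single agent. Hence $\|T_{ii}\|_2^2\ge\gamma_0$. In the regular case $T^*$ has least norm in this affine space, so $\|T_{ii}\|_2^2=\gamma_0+\|T_{ii}-T^*\|_2^2$. Both claims follow from $\sum_ih_i=\|H\|_F^2$.
\end{proof}

The proof applies to every stabilizing controller of the $N-1$ copies, and block diagonal controllers approach the bound. Thus $\gamma^*$ is the optimal cost of centralized control from all relative measurements.

\subsection{Observer Based Protocols}
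For an undirected graph define
\begin{equation}\label{beta}
\beta(L):=\min_{c>1/(2\lambda_2)}\ \frac1{\tr(L)}\sum_{i=2}^N\frac{c^2\lambda_i^3}{2c\lambda_i-1}.
\end{equation}
The summands equal $\lambda_i\varphi_1(c\lambda_i)$, so $\beta(L)\ge1$. Their sum is convex in $c$ and tends to infinity at both ends of the interval.

\begin{thm}\label{thm_obs}
Let the graph be connected and undirected.
\begin{enumerate}[(i)]
\item Assume \eqref{normal}. Let $\theta>0$, let $P,Q>0$ satisfy \eqref{ric}, and let $c>\theta/(2\lambda_2)$. Then \eqref{obsprotocol} with $F=-cB^\top P$ and $G=G_Q$ is synchronizing, and
\begin{equation}\label{bound}
J\le\sum_{i=2}^N\lambda_i\varphi_\theta(c\lambda_i)\tr(G^\top PG)+\tr(L)\tr(C_2QC_2^\top).
\end{equation}
\item Assume \eqref{normal}. For every $\gamma>\beta(L)\gamma^*$, this design achieves $J<\gamma$ with $\theta=1$, the minimizer $c$ of \eqref{beta}, and suitable $P,Q$.
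\item There is a scalar agent satisfying \eqref{normal}, with $\gamma_0>0$, for which every synchronizing protocol \eqref{obsprotocol} has $J>\beta(L)\gamma^*$. There is a regular scalar agent satisfying \eqref{normal} and $D_1E^\top=0$, with $\gamma_0>0$, for which every such protocol has $J>\frac14\beta(L)\gamma^*$.
\end{enumerate}
\end{thm}
\begin{proof}
As in \cite[Lemma 5]{JTC}, the disagreement system decouples. After dividing $\bar w_i$ by $\lambda_i$, its $i$th component is \eqref{agent} under the controller \eqref{obs} with gains $\lambda_iF$ and $G$. The cost $J$ is the sum of the costs of these loops, weighted by $\lambda_i$. So (i) follows from Lemma \ref{lem_gain} with $t=c\lambda_i$. Statement (ii) follows from (i), Lemma \ref{lem_reg} and $\beta(L)\ge1$.

For (iii), take $A=B=C_1=D_1=D_2=1$, $C_2=0$ and $E\in\{0,1\}$. The controller \eqref{obs} with gains $-f$ and $g$ is stabilizing if and only if $f,g>1$, and
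\[
T(s)=-\frac{fg\,(s-1+E)}{(s+f-1)(s+g-1)} .
\]
For $E=1$, the inequality $(f-1)(g-1)>0$ gives
\begin{equation}\label{scalar}
\|T\|_2^2=\frac{f^2g^2}{2(f+g-2)}>\frac{f^2g^2}{2(fg-1)}=2\varphi_1(fg/2).
\end{equation}
For $E=0$ the cost is larger still, because $|s-1|>|s|$ on the imaginary axis.

Now let $F,G$ be any synchronizing gains, and put $c=-FG/2$. Then $-\lambda_2F>1$ and $G>1$, so $c>1/(2\lambda_2)$. Applying \eqref{scalar} with $f=-\lambda_iF$ and $g=G$, we find for both agents
\[
J>2\sum_{i=2}^N\lambda_i\varphi_1(c\lambda_i)\ge2\beta(L)\tr(L).
\]
For $E=1$ this inequality and (ii) imply $\gamma_0\ge2$, while $f=2$ and $g\downarrow1$ in \eqref{scalar} show $\gamma_0\le2$. For $E=0$ the agent is regular, and Proposition \ref{prop_known}(ii) gives $P=Q=2$ and $\gamma_0=8$.
\end{proof}

\begin{rem}\label{rem_compare}
Theorem \ref{thm_obs} contains \cite[Theorem 7]{JTC}. (We read the term $E^\top E$ there as $EE^\top$, in agreement with \cite[Lemma 6]{JTC}.) Indeed, let $0<c_0<2/\lambda_N^2$, $P_0$ and $Q$ be the data of that theorem, and put
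\[
\theta=\lambda_N\min_{i\ge2}(2c_0\lambda_i-c_0^2\lambda_i^3),\qquad P=P_0/\lambda_N .
\]
Then \eqref{ric} holds. With $S=\tr(G^\top PG)+\tr(C_2QC_2^\top)$, the bound of \cite{JTC} is $(N-1)\lambda_NS$.

The choice $c=c_0\lambda_N$ reproduces the gains of \cite{JTC}. It gives $2c\lambda_i-\theta\ge c^2\lambda_i^3/\lambda_N$, hence $\lambda_i\varphi_\theta(c\lambda_i)\le\lambda_N$, so \eqref{bound} is at most $(N-1)\lambda_NS$. The choice $c=2c_0\lambda_N$ gives $\theta\le c\lambda_i<4$, hence $\varphi_\theta(c\lambda_i)<4$, so \eqref{bound} is at most $4\tr(L)S$. On a star with unit weights we have $\lambda_N=N$ and $\tr(L)=2(N-1)$. There the bound improves by a factor of at least $N/8$ for every agent.
\end{rem}

\begin{rem}\label{rem_cycle}
From $\varphi_1(t)>t/2$, and from the choice $c=(\lambda_2+\lambda_N)/(2\lambda_2\lambda_N)$, we get
\[
\frac{\tr(L^2)}{4\lambda_2\tr(L)}\le\beta(L)\le\frac{(\lambda_2+\lambda_N)^2}{4\lambda_2\lambda_N}.
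\]
A cycle with unit weights has $\tr(L^2)=6N$, $\tr(L)=2N$ and $\lambda_2\le4\pi^2/N^2$, so $\beta(L)\ge3N^2/(16\pi^2)$. A loss of order $N^2$ can therefore be unavoidable with \eqref{obsprotocol}, whatever the gains.
\end{rem}

\subsection{Protocols of Minimal Order}
This loss disappears if a few states are added. Take a stabilizing controller in split form, with closed loop $T$. Adding integrators at the input preserves stabilizability, so there are $U_1,U_0$ for which $\left(\begin{smallmatrix}A_{11}&S_1\\U_1&U_0\end{smallmatrix}\right)$ is Hurwitz. For $\mu>0$ consider the protocol
\begin{equation}\label{newprotocol}
\begin{aligned}
\dot p_i&=A_{11}p_i+S_1v_i,\\
\dot q_i&=A_{22}q_i+A_{21}[Lp]_i+S_2[Lv]_i+G_2[Ly]_i,\\
\dot v_i&=U_1p_i+U_0v_i+\mu\big(Mq_i+D[Ly]_i-[Lv]_i\big),\\
u_i&=F_1p_i+F_0v_i .
\end{aligned}
\end{equation}
Its order is the order of the controller plus the width. For the controller \eqref{obs} and $U_0=-I$ it reads
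\begin{equation}\label{simple}
\dot w_i=Aw_i+B[Lu]_i+G\big([Ly]_i-C_1w_i\big),\qquad \dot u_i=-u_i+\mu\big(Fw_i-[Lu]_i\big).
\end{equation}
This protocol exchanges the same signals as \eqref{obsprotocol}.

To choose $\mu$ we need two constants that depend on the single loop only. In the loop formed by \eqref{agent} and \eqref{split}, replace \eqref{cut} by $v=M\xi_2+Dy+e$, with a new input $e$. Define stable rational matrices $\Theta,\Phi,\Psi$ by the frequency domain relations
\begin{equation}\label{aux}
z=Td+\Theta e,\qquad U_1\xi_1+U_0v-s(M\xi_2+Dy)=\Phi e+\Psi d .
\end{equation}
There is no feedthrough from $e$ to $M\xi_2+Dy$, so $\Phi$ is proper. If $D=0$, then $\Theta$ and $\Psi$ are proper. If $F_0=0$, then $\Theta=O(1/s)$ and $\Psi=O(s)$ at infinity. In both cases the numbers
\[
a:=\|\Phi\|_\infty,\qquad b:=\sup_{\operatorname{Re}s=0}\|\Theta(s)\|_F\|\Psi(s)\|
\]
are finite.

\begin{lem}\label{lem_high}
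If $\mu>2a/\sigma$, then \eqref{newprotocol} is synchronizing and
$\|(\bar H\otimes I)(\mathbf T-I\otimes T)\|_2^2\le4b^2\eta/\mu$.
\end{lem}
\begin{proof}
In the disagreement system put
\[
\bar\xi_1=\bar p,\qquad \bar\xi_2=(\bar L^{-1}\otimes I)\bar q,\qquad \bar e=\bar v-(I\otimes M)\bar\xi_2-(I\otimes D)\bar y .
\]
We obtain $N-1$ copies of the loop with inputs $d$ and $e$, coupled only through
\[
\dot{\bar v}=(I\otimes U_1)\bar\xi_1+(I\otimes U_0)\bar v-\mu(\bar L\otimes I)\bar e .
\]
With $\Omega=(sI+\mu\bar L)^{-1}$ and \eqref{aux}, this becomes $\bar e=(\Omega\otimes\Phi)\bar e+(\Omega\otimes\Psi)\bar d$.

For $\bar d=0$ we may use $(\bar x,\bar\xi_1,\bar\xi_2,\bar e)$ as the state. The system is then the feedback interconnection of internally stable realizations of $\Omega\otimes I$ and $I\otimes\Phi$. Since $\|\Omega\|_\infty\|\Phi\|_\infty=a/(\mu\sigma)<1/2$, it is internally stable by the small gain theorem. Solving for $\bar e$ gives
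\[
(\bar H\otimes I)(\mathbf T-I\otimes T)=(\bar H\Omega\otimes\Theta)(I-\Omega\otimes\Phi)^{-1}(I\otimes\Psi).
\]
On the imaginary axis the Frobenius norm of this matrix is at most $2b\|\bar H\Omega\|_F$. A rescaling of frequency shows that $\|\bar H\Omega\|_2^2=\eta/\mu$.
\end{proof}

Now let the agent be regular, with $K^*\ne0$. Let $\delta$ be the McMillan degree of $K^*$ and $\rho$ its normal rank. For $1\le j\le\rho$, let $\nu_j$ be the smallest relative degree of a nonzero $j\times j$ minor of $K^*$. The entries of $K^*$ are strictly proper, so expansion along a row gives
\begin{equation}\label{nu}
\nu_{j+1}\ge\nu_j+1\quad(1\le j<\rho),\qquad\text{and}\qquad \rho\le\nu_\rho\le\delta\le n .
\end{equation}

For the lower bounds we must recover $\mathbf K$ from $\mathbf T$. Let $\Pi_{zd},\Pi_{zu},\Pi_{yd},\Pi_{yu}$ be the open loop transfer matrices of the $N-1$ copies of \eqref{agent}. Then $\mathbf T=\Pi_{zd}+\Pi_{zu}\mathbf K(I-\Pi_{yu}\mathbf K)^{-1}\Pi_{yd}$. By regularity, $\Pi_{zu}$ has a proper left inverse $\Pi_{zu}^\dagger$ and $\Pi_{yd}$ has a proper right inverse $\Pi_{yd}^\dagger$. Hence
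\begin{equation}\label{recover}
\mathbf K=\mathbf X(I+\Pi_{yu}\mathbf X)^{-1},\qquad \mathbf X=\Pi_{zu}^\dagger(\mathbf T-\Pi_{zd})\Pi_{yd}^\dagger .
\end{equation}

\begin{thm}\label{thm_main}
Let the graph contain a spanning tree.
\begin{enumerate}[(i)]
\item A synchronizing protocol \eqref{protocol} with $J<\gamma$ exists if and only if $\gamma>\gamma^*$. It can then be taken of the form \eqref{simple}, of order $n+m$.
\item Let the agent be regular with $K^*\ne0$. The protocol \eqref{newprotocol}, built from the realization of $K^*$ in Lemma \ref{lem_split}, has order $\delta+\rho$. For $\gamma>\gamma^*$ it is synchronizing with $J<\gamma$ whenever
\begin{equation}\label{mu}
\mu>\max\Big\{\frac{2a}\sigma,\ \frac{4b^2\eta}{\gamma-\gamma^*}\Big\}.
\end{equation}
\item If in addition $\ell>\nu_\rho$, then this order is minimal: there is $\gamma_1>\gamma^*$ such that every synchronizing protocol \eqref{protocol} of order less than $\delta+\rho$ has $J\ge\gamma_1$.
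\end{enumerate}
\end{thm}
\begin{proof}
(i) Necessity is Lemma \ref{lem_lower}. If $\gamma>\gamma^*$, Lemma \ref{lem_reg} provides a stabilizing controller \eqref{obs} with $\|H\|_F^2\|T\|_2^2<\gamma$. By Lemma \ref{lem_high}, for large $\mu$ the protocol \eqref{simple} is synchronizing and
$\sqrt J\le\|H\|_F\|T\|_2+2b\sqrt{\eta/\mu}<\sqrt\gamma$.

(ii) A minimal realization of a stabilizing controller is stabilizing. So Lemma \ref{lem_high} applies with $T=T^*$, and \eqref{pyth} gives $J\le\gamma^*+4b^2\eta/\mu$.

(iii) Suppose not. Then there is a sequence of synchronizing protocols of one order $k\le\delta+\rho-1$ with $J\to\gamma^*$. By \eqref{pyth}, $\mathbf T\to I\otimes T^*$ in $\mathcal H_2$, and hence pointwise for $\operatorname{Re}s>0$. By \eqref{recover},
\begin{equation}\label{conv}
\mathbf K(s)\to I\otimes K^*(s)\qquad\text{for every sufficiently large real }s .
\end{equation}
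The protocol matrices may be unbounded, so we pass to the limit in the minors instead.

\emph{Step 1: polynomials attached to a protocol.} Put
\[
K(s,\lambda)=\lambda F(sI-A_0-\lambda A_1)^{-1}G .
\]
Substituting $\bar L$ for $\lambda$ in each entry of $K$ gives $\mathbf K(s)$, up to a fixed ordering of rows and columns. Let $\alpha$ run over the pairs consisting of a set of rows and a set of columns of $K$ of the same size $|\alpha|$, including the empty pair. Denote the corresponding minors of $K$ and $K^*$ by $m_\alpha(s,\lambda)$ and $m^*_\alpha(s)$, with $m_\emptyset=m^*_\emptyset=1$. Let $F_\alpha$ and $G_\alpha$ consist of the selected rows of $F$ and columns of $G$. The Schur complement formula gives
\[
\pi_\alpha(s,\lambda):=m_\alpha(s,\lambda)\det(sI-A_0-\lambda A_1)
=\lambda^{|\alpha|}\det\begin{pmatrix}sI-A_0-\lambda A_1&G_\alpha\\-F_\alpha&0\end{pmatrix}.
\]
Each nonzero term of the last determinant has exactly $k-|\alpha|$ factors from the upper left block. Thus $\pi=(\pi_\alpha)$ belongs to the finite-dimensional vector space
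\[
\mathcal P=\big\{(\pi_\alpha):\ \pi_\alpha\in\mathbb R[s,\lambda]\text{ has total degree at most }k\text{ and is divisible by }\lambda^{|\alpha|}\big\}.
\]

\emph{Step 2: the limit.} The families of matrix polynomials $\pi(\cdot,\bar L)$ with $\pi\in\mathcal P$ also form a finite-dimensional space. Fix a norm on it. For a protocol, $\pi_\emptyset$ is monic in $s$, so $\pi(\cdot,\bar L)\ne0$ and we may scale it to norm one. A subsequence then converges to $\hat\pi(\cdot,\bar L)\ne0$ for some $\hat\pi\in\mathcal P$.

For each protocol, $\pi_\alpha(s,\bar L)=m_\alpha(s,\bar L)\pi_\emptyset(s,\bar L)$. Minors are polynomials in the entries, so \eqref{conv} gives $m_\alpha(s,\bar L)\to m^*_\alpha(s)I$. Therefore
\begin{equation}\label{limit}
\hat\pi_\alpha(s,\bar L)=m^*_\alpha(s)\,\hat\pi_\emptyset(s,\bar L)\qquad\text{for all }\alpha .
\end{equation}
This holds for all large real $s$, and hence identically. In particular, $\hat\pi_\emptyset(s,\bar L)$ is a nonzero matrix polynomial. Let $g$ be its degree. By \eqref{limit}, each of its nonzero entries is a common denominator of all minors of $K^*$. Hence $g\ge\delta$.

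\emph{Step 3: counting degrees.} Let $f(\lambda)$ be the coefficient of $s^g$ in $\hat\pi_\emptyset(s,\lambda)$. Then $f\ne0$ and $\deg f\le k-g\le\rho-1$. Let $\lambda^{j-1}$ be the highest power of $\lambda$ that divides $f$, so that $1\le j\le\rho$. Choose $\alpha$ with $|\alpha|=j$ such that $m_\alpha^*$ has leading term $c_\alpha s^{-\nu_j}$, $c_\alpha\ne0$. Note that $\nu_j\le\delta\le g$. Let $\tilde f(\lambda)$ be the coefficient of $s^{g-\nu_j}$ in $\hat\pi_\alpha(s,\lambda)$. It is divisible by $\lambda^j$.

Comparing leading coefficients in \eqref{limit} gives $\tilde f(\bar L)=c_\alpha f(\bar L)$. So $\tilde f-c_\alpha f$ is divisible by the minimal polynomial of $\bar L$, and also by $\lambda^{j-1}$. These two are coprime because $\bar L$ is invertible, and their product has degree $\ell+j-1$. On the other hand, by \eqref{nu},
\[
\deg(\tilde f-c_\alpha f)\le k-g+\nu_j\le(\rho-1)+(\nu_\rho-\rho+j)<\ell+j-1 .
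\]
Hence $c_\alpha f=\tilde f$, and $\lambda^j$ divides $f$. This contradicts the definition of $j$.
\end{proof}

\begin{rem}
The condition $\ell>\nu_\rho$ holds if $\ell>\delta$, and so on every undirected graph of diameter greater than $n$. If $\delta=n$ and the first Markov parameter of $K^*$ has rank $\min(m,r)$, the condition reads $\ell>\min(m,r)$, and the minimal order is $n+\min(m,r)$. The protocols \eqref{obsprotocol} are then bounded away from the optimum. Some condition on $\ell$ is needed: if $\bar L=\lambda I$, a local copy of $K^*/\lambda$ is optimal and has order $\delta$.
\end{rem}

\begin{rem}
The matrices in \eqref{newprotocol} do not depend on the graph, apart from the scalar $\mu$. For undirected graphs, \eqref{mu} reads $\mu>\max\{2a/\lambda_2,\ 2(N-1)b^2/(\gamma-\gamma^*)\}$. Moreover $J-\gamma^*\le2b^2\tr(L)/(\mu\lambda_2)$. So if $\gamma_0>0$, a prescribed relative accuracy requires only a lower bound on $\lambda_2$, and no knowledge of $N$ or $\lambda_N$. The matrix $A_0$ of \eqref{newprotocol} is block triangular and Hurwitz. Without disturbances, all protocol states and inputs therefore tend to zero.
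\end{rem}

\subsection{Existence of Optimal Protocols}
The gain $\mu$ in \eqref{mu} grows as $\gamma$ approaches $\gamma^*$. We finally decide whether fast dynamics can be avoided by raising the order. For a synchronizing protocol, let $\tau$ be one plus the sum of the moduli of all eigenvalues of the disagreement system.

\begin{thm}\label{thm_rate}
Let the graph contain a spanning tree, and let the agent be regular with $K^*\ne0$.
\begin{enumerate}[(i)]
\item If $\ell\le\nu_1$, some synchronizing protocol \eqref{protocol} has $J=\gamma^*$.
\item If $\ell>\nu_1$, there is $\epsilon_0>0$, depending only on the agent, $L$ and $H$, such that every synchronizing protocol \eqref{protocol}, of any order, has
\[
J\ge\gamma^*+\epsilon_0\,\tau^{1-2\nu_1}.
\]
The exponent is sharp: there are synchronizing protocols of order $\delta+\nu_1r$, indexed by $\mu\to\infty$, with $\tau=O(\mu)$ and $J-\gamma^*=O(\mu^{1-2\nu_1})$.
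\end{enumerate}
\end{thm}
\begin{proof}
Let $K^*=F_c(sI-A_c)^{-1}G_c$ be a minimal realization.

(i) As $\bar L$ is invertible, its minimal polynomial gives real numbers $c_j$ with $\sum_{j=1}^\ell c_j\bar L^j=I$. The first $\nu_1-1$ Markov parameters of $K^*$ vanish. By induction, for $1\le j\le\nu_1$,
\[
(s+1)^jK^*=F_c(sI-A_c)^{-1}(A_c+I)^jG_c+F_c(A_c+I)^{j-1}G_c .
\]
With $v^{(0)}=y$, consider the protocol
\begin{gather*}
\dot v_i^{(j)}=-v_i^{(j)}+[Lv^{(j-1)}]_i,\qquad j=1,\dots,\ell,\\
\dot\xi_i=A_c\xi_i+\sum_{j=1}^\ell c_j(A_c+I)^jG_cv_i^{(j)},\qquad
u_i=F_c\xi_i+\sum_{j=1}^\ell c_jF_c(A_c+I)^{j-1}G_cv_i^{(j)} .
\end{gather*}
It has $\mathbf K=\sum_jc_j\bar L^j\otimes K^*=I\otimes K^*$. The characteristic polynomial of a feedback loop is the product of those of plant and controller, times $\det(I-\Pi_{yu}\mathbf K)$. Here it thus equals that of $N-1$ optimal loops times a power of $s+1$. So the protocol is synchronizing, and $J=\gamma^*$ by \eqref{pyth}.

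(ii) Put $\mathcal E=\mathbf T-I\otimes T^*$, and let $\tau'$ be the sum of the moduli of its poles. Then $\tau'$ is at most a fixed multiple of $\tau$. If $\mathcal E\neq0$, take a minimal realization $(A_e,B_e,C_e)$ with controllability Gramian $I$. Then
\[
A_e+A_e^\top=-B_eB_e^\top,\qquad \|C_e\|_F=\|\mathcal E\|_2,\qquad \|B_e\|_F^2=-2\tr A_e\le2\tau' .
\]
In a Schur basis, the strictly upper triangular part of $A_e$ is that of $-B_eB_e^\top$. Hence $\|A_e\|\le3\tau'$, and
\begin{equation}\label{markov}
\|C_eA_e^{j-1}B_e\|^2\le(3\tau')^{2j-1}\|\mathcal E\|_2^2 .
\end{equation}

If no $\epsilon_0$ exists, then $(J-\gamma^*)\tau^{2\nu_1-1}\to0$ along a sequence of protocols. By \eqref{pyth}, \eqref{markov} and $\tau\ge1$, the first $\nu_1$ Markov parameters of $\mathcal E$ tend to zero. By \eqref{recover}, the first $\nu_1$ Markov parameters of $\mathbf K$ are fixed polynomial functions of those of $\mathbf T$. So the $\nu_1$th Markov parameter of $\mathbf K$ tends to $I\otimes\Gamma$, where $\Gamma\ne0$ is that of $K^*$. By \eqref{joint}, this Markov parameter always lies in the subspace of matrices $\sum_{j=1}^{\nu_1}\bar L^j\otimes\Gamma_j$, which therefore contains $I\otimes\Gamma$. Selecting a nonzero entry of $\Gamma$, we see that $I$ is a linear combination of $\bar L,\dots,\bar L^{\nu_1}$. This contradicts $\ell>\nu_1$.

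For sharpness, let agent $i$ run the filters
\[
\dot v_i^{(j)}=-v_i^{(j)}+\mu\big[L(y-v^{(1)}-\dots-v^{(j)})\big]_i,\qquad j=1,\dots,\nu_1,
\]
and feed $\sum_jv_i^{(j)}$ into a local copy of $(A_c,G_c,F_c)$. The closed loop matrix is affine in $\mu$, so $\tau=O(\mu)$. In the disagreement system the filters are internally stable, and $\bar u=(I\otimes K^*)(\bar y-\bar e)$ with
\[
\bar e=(\Delta\otimes I)\bar y,\qquad \Delta=(s+1)^{\nu_1}\big((s+1)I+\mu\bar L\big)^{-\nu_1}.
\]
For a single agent with $u=K^*(y-e)$, write $z=T^*d+\Theta_1e$ and $y=\Psi_1d+\Phi_1e$. These matrices are proper and stable. The matrices $\Theta_1$ and $\Phi_1$ contain the factor $K^*$, so they are $O(s^{-\nu_1})$ at infinity.

Since $-\bar L$ is Hurwitz, $\|((s+1)I+\mu\bar L)^{-1}\|=O(1/(|s|+\mu))$ uniformly for $\operatorname{Re}s\ge0$. Thus $\Delta\otimes\Theta_1$ and $\Delta\otimes\Phi_1$ are $O((|s|+\mu)^{-\nu_1})$ there. For large $\mu$ the small gain theorem gives synchronization, and
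\[
\mathcal E=(\Delta\otimes\Theta_1)(I-\Delta\otimes\Phi_1)^{-1}(I\otimes\Psi_1)
\]
satisfies $\|\mathcal E\|_2^2=O(\mu^{1-2\nu_1})$. Now apply \eqref{pyth}.
\end{proof}

\section{Numerical Example}\label{sec_example}
We revisit the example of \cite{JTC}. Six agents communicate over a cycle, whose nonzero Laplacian eigenvalues are $1,1,3,3,4$. The agent matrices are
\begin{gather*}
A=\begin{pmatrix}-2&2\\-1&1\end{pmatrix},\quad B=D_2=\begin{pmatrix}0\\1\end{pmatrix},\quad
C_2=\begin{pmatrix}0&1\\0&0\end{pmatrix},\quad E=\begin{pmatrix}1/2&0\\0&0\end{pmatrix},\\
C_1=\begin{pmatrix}1&0\end{pmatrix},\quad D_1=\begin{pmatrix}0&1\end{pmatrix}.
\end{gather*}
The matrix $E$ printed in \cite{JTC} has its nonzero entry in position $(2,1)$, but the solution $Q$ reported there belongs to the noise term $E^\top E=\diag(1/4,0)$. We have chosen $E$ so that this term equals $EE^\top$, which makes the numbers comparable.

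The agent is regular, and Proposition \ref{prop_known} gives
\[
Q=\begin{pmatrix}1/2&1/2\\1/2&5/8\end{pmatrix},\quad
P=\begin{pmatrix}(3\sqrt6-7)/2&2-\sqrt6\\2-\sqrt6&\sqrt6-1\end{pmatrix},\quad
K^*=\frac{-(s+1)}{2s^2+(2\sqrt6+1)s+4+\sqrt6}.
\]
Hence $\gamma_0=(4+\sqrt6)/8$ and $\gamma^*=12\gamma_0\approx9.674$.

The bound certified in \cite{JTC} is $16.65$, although the true cost of the gains found there is about $9.92$. Theorem \ref{thm_obs}, with $\theta=1$, $c=2/3$ and solutions of \eqref{ric} close to $P$ and $Q$, certifies $J<10.63$ for a protocol of the same form.

Here $\delta=2$, $\rho=\nu_1=1$ and $\ell=3$. By Theorems \ref{thm_main} and \ref{thm_rate}, order three is necessary and sufficient to approach $\gamma^*$, and no protocol attains it. Take \eqref{simple} with $F=-B^\top P$ and $G=QC_1^\top$, and put $g_i=\mu\lambda_i$. In the $i$th decoupled loop, the excess cost is the squared $\mathcal H_2$ norm from the innovation of the observer to the error $e$ in \eqref{aux}. This transfer function is
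\[
\frac{(s+1)^2}{2\big(s(s+1)^2+g_i(s^2+\sqrt6s+2)\big)} .
\]
Its denominator is Hurwitz for every $\mu>0$, and evaluating the norms gives
\[
J=\gamma^*+\frac1{16\mu}\sum_{i=2}^6\frac{2\sqrt6g_i^2+7g_i+2}{\sqrt6g_i^2+(2\sqrt6-1)g_i+2}<\gamma^*+\frac5{8\mu}.
\]
For instance, $\mu=10$ yields $J<9.74$.

On longer cycles the additional state can matter much more. Take $N=100$ and the regular scalar agent in the proof of Theorem \ref{thm_obs}(iii), which satisfies all assumptions of \cite{JTC}. By Remark \ref{rem_cycle}, every synchronizing protocol \eqref{obsprotocol} has $J>47\gamma^*$, whereas \eqref{simple} comes arbitrarily close to $\gamma^*$.

\section{Conclusion}\label{sec_concl}
We have strengthened the sufficient conditions of \cite{JTC} in two ways. For observer based protocols on undirected graphs, the worst case ratio to the centralized optimum over agents satisfying \eqref{normal} is exactly $\beta(L)$. For general identical protocols on graphs with a spanning tree, the achievable tolerances are exactly those above the centralized optimum. For regular agents with $K^*\ne0$, the least order that achieves all of them is $\delta+\rho$ when $\ell>\nu_\rho$, and the optimum is attained exactly when $\ell\le\nu_1$.

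We have not determined the least order for $1<\ell\le\nu_\rho$. For uncorrelated noise, we have located the worst case ratio of observer based protocols only between $\beta(L)/4$ and $\beta(L)$.

\begin{thebibliography}{99}
\bibitem{Batt} S.~Battilotti, F.~Cacace, M.~d'Angelo and A.~Germani. Asymptotically optimal consensus-based distributed filtering of continuous-time linear systems. \emph{Automatica}, 122, 2020.
\bibitem{Gao} Y.~Gao, J.~Jiao, Z.~Li and S.~Hirche. $H_2$ suboptimal containment control of homogeneous and heterogeneous multi-agent systems. arXiv:2311.11337.
\bibitem{HWS} S.~Haesaert, S.~Weiland and C.~W. Scherer. A separation theorem for guaranteed $H_2$ performance through matrix inequalities. \emph{Automatica}, 96, 2018.
\bibitem{JB} E.~Jensen and B.~Bamieh. On structured-closed-loop versus structured-controller design: the case of relative measurement feedback. arXiv:2008.11291.
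\bibitem{JTC} J.~Jiao, H.~L. Trentelman and M.~K. Camlibel. A suboptimality approach to distributed $\mathcal H_2$ control by dynamic output feedback. \emph{Automatica}, 121:109164, 2020. Numbering and data refer to arXiv:2001.07590, January 2020.
\bibitem{JTChet} J.~Jiao, H.~L. Trentelman and M.~K. Camlibel. $H_2$ suboptimal output synchronization of heterogeneous multi-agent systems. arXiv:2006.09251.
\bibitem{Kailath} T.~Kailath. \emph{Linear Systems}. Prentice-Hall, 1980.
\bibitem{LJC} Z.~Li, J.~Jiao and X.~Chen. Distributed optimal control with recovered robustness for uncertain network systems: a complementary design approach. arXiv:2204.07041.
\bibitem{Liu} Z.~Liu, A.~Saberi, A.~A. Stoorvogel and D.~Nojavanzadeh. Scale-free $H_2$ almost state synchronization for homogeneous networks of non-introspective agents. arXiv:2006.01890.
\bibitem{MMR} D.~Madjidian, L.~Mirkin and A.~Rantzer. $H_2$ optimal coordination of homogeneous agents subject to limited information exchange. arXiv:1601.05050.
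\bibitem{Perez} I.~Perez-Salesa, R.~Aldana-Lopez and C.~Sagues. A note on optimal distributed state estimation for linear time-varying systems. arXiv:2510.18712.
\bibitem{RB} W.~Ren and R.~W. Beard. Consensus seeking in multiagent systems under dynamically changing interaction topologies. \emph{IEEE Trans. Automat. Control}, 50(5), 2005.
\bibitem{Ros} J.~Rosenthal. On dynamic feedback compensation and compactification of systems. \emph{SIAM J. Control Optim.}, 32(1), 1994.
\bibitem{Sabau} \c{S}.~Sab\u{a}u, C.~Oar\u{a}, S.~Warnick and A.~Jadbabaie. Optimal distributed control for platooning via sparse coprime factorizations. arXiv:1510.08915.
\bibitem{SA} M.~G. Safonov and M.~Athans. Gain and phase margin for multiloop LQG regulators. \emph{IEEE Trans. Automat. Control}, 22(2), 1977.
\bibitem{SH} S.~Sundaram and C.~N. Hadjicostis. Finite-time distributed consensus in graphs with time-invariant topologies. \emph{Proc. American Control Conference}, 2007.
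\bibitem{TSH} H.~L. Trentelman, A.~A. Stoorvogel and M.~Hautus. \emph{Control Theory for Linear Systems}. Springer, 2001.
\bibitem{TTM} H.~L. Trentelman, K.~Takaba and N.~Monshizadeh. Robust synchronization of uncertain linear multi-agent systems. \emph{IEEE Trans. Automat. Control}, 58(6), 2013.
\bibitem{ZDG} K.~Zhou, J.~C. Doyle and K.~Glover. \emph{Robust and Optimal Control}. Prentice Hall, 1996.
\end{thebibliography}
\end{document}
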